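# On the time to equilibrium of simulated annealing for the travelling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 2-opt Metropolis chain for the travelling salesman problem is a macrosystem whose equilibrium solves a problem of entropy-linear programming. We prove that on $M$ addresses it mixes in $(2\theta)^{O(1)}M\ln M$ steps whenever $M\ge(2\theta)^{O(1)}$, for arbitrary symmetric costs and any initial route. Here $\theta$ is the parameter that also bounds the work of the balancing method. At every fixed temperature this gives the optimal order $M\ln M$. For costs in $[0,1]$, mixing remains polynomial up to inverse temperature $c\ln M$, and it can be exponential at a larger multiple of $\ln M$. The main step is a modified logarithmic Sobolev inequality with a constant polynomial in $\theta$.

**Keywords:** entropy-linear programming, macrosystem, simulated annealing, travelling salesman problem, mixing time.

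## 1. Introduction

Entropy-linear programming (ELP) describes the equilibria of macrosystems, which are large random systems subject to conservation laws. Gasnikov, Gasnikova, Nesterov and Chernov [1] illustrate this with the Ehrenfest model, where $M$ agents come within $O(1/\sqrt M)$ of the maximum-entropy state. For the entropy model of a correspondence matrix they single out a parameter $\theta$. It bounds the work of the balancing method (see also [2]), and it has a meaning in the evolutionary derivation [3] of that model. In [3] a time $c\ln M$ for reaching equilibrium is stated with a sketch of proof, where $c$ depends on the number of districts and the initial state.

This article shows that ELP and $\theta$ also control the original example of simulated annealing [4, 5], the 2-opt Metropolis chain for the travelling salesman problem. Its conservation laws are those of a correspondence matrix. It has one further constraint: the route must be connected. This constraint is absent from the ELP problem, yet it makes the zero-temperature problem NP-hard. We prove that it does not prevent fast equilibration once $M$ exceeds a fixed power of $2\theta$. We also prove that a condition of this form is necessary.

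The general theory of annealing [6, 7] gives bounds exponential in the height of the energy barriers, which here can be of order $M$. At infinite temperature the chain is a random reversal shuffle, for which Durrett [8] obtained the order $M\ln M$. Hamilton cycles of dense graphs can be sampled in polynomial time by a different method [9]. Polynomial bounds for local chains are known for Hamilton cycles of dense monotone graphs [10] and perfect matchings of dense graphs [11]. We know of no earlier polynomial bound for the 2-opt Metropolis chain with arbitrary costs at a fixed temperature.

The proof reveals the edges one at a time, as in the martingale method [12, 13]. Correlations are paid for by a telescoping sum, as in correlation rounding [14]. We also mark random edges whose conditional law is uniform. This device goes back to Edwards and Sokal [15] and is close to the field dynamics of [16]. Here the marked edges remove the connectivity constraint from the key estimate and keep all constants polynomial.

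Section 2 describes the macrosystem and Section 3 sets up the problem. Section 4 contains the auxiliary estimates and Section 5 the main theorems. Their sharpness is discussed in Section 6, and Section 7 concludes.

## 2. The route macrosystem

There are $M$ addresses in $n'$ districts, and district $i$ holds a share $L_i>0$ of them. Travel between districts costs $c_{ij}=c_{ji}$. Each address may be its own district, so the costs are arbitrary. A *route* $\sigma$ is a Hamilton cycle on the addresses, and $\ell(\sigma)$ is its total cost.

Each pair of edges of the current route is examined at rate $2/(M-1)$, so there are $M$ steps per unit time on average. The two edges are deleted and the resulting paths are reconnected the other way. The new route $\sigma'$ is accepted with probability $\min\{1,e^{-\alpha(\ell(\sigma')-\ell(\sigma))}\}$, where $\alpha\ge0$ is the inverse temperature. The stationary law is $\pi(\sigma)\propto e^{-\alpha\ell(\sigma)}$. Every acceptance probability is at least $1/\theta$, where, as in [1],

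$$\theta=\max_{i,j,p,q}\exp\big(\alpha(c_{iq}+c_{pj}-c_{ij}-c_{pq})\big).$$

For costs in $[0,1]$ we have $\theta\le e^{2\alpha}$.

Count each edge with weight $1/(2M)$ in each direction, and let $x_{ij}(\sigma)$ be the total weight from district $i$ to district $j$. The row and column sums of $x$ are conserved. The associated ELP problem is

$$\sum_{i,j}x_{ij}\ln x_{ij}+\alpha\sum_{i,j}c_{ij}x_{ij}\to\min_{x\ge0},\qquad \sum_jx_{ij}=L_i,\quad\sum_ix_{ij}=L_j.\tag{1}$$

Its solution $x^*$ is unique and has the form $x^*_{ij}=s_is_je^{-\alpha c_{ij}}$.

The analogue of the Ehrenfest model has two equal districts, with $c_{11}=c_{22}=0$ and $c_{12}=1$. Then $\theta=e^{2\alpha}$, and $x^*$ gives a share $1/(1+\sqrt\theta)$ to the edges between the districts.

## 3. The problem on a system of links

We need a class of problems that is closed under fixing an edge.

**Definition.** *A system of size $k$ is a set $V$ of $2k$ ends, divided into $k$ pairs called links, with symmetric weights $w:V^2\to[1,K]$. A tour is a division of $V$ into $k$ pairs, called edges, that form a single cycle together with the links. Tours have the law $\pi(\sigma)\propto\prod_{e\in\sigma}w(e)$.*

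The *move* on two edges of a tour joins their four ends in the only other way that gives a tour. It changes $\pi$ by a factor of at most $K^2$, and the move on the two new edges undoes it.

*Fixing* an edge merges its two links and gives a system of size $k-1$. The law of this system is the conditional law, and its moves are the moves on the other edges.

In Section 2, make each address a link. For ends in districts $i,j$ put

$$w=\theta\exp\big(-\alpha(c_{ij}+c_{11}-c_{i1}-c_{1j})\big)\in[1,\theta^2].$$

Each route corresponds to $2^M$ tours, and the laws and moves agree. So it suffices to study systems with $K=\theta^2$.

We write $A\lesssim B$ if $A\le(2K)^CB$ for an absolute constant $C$, and $A\asymp B$ if this holds in both directions. Integrals, densities and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measures on $V$, $V^2$ and $V^4$.

Let $X_1,\dots,X_k\in V^2$ be the edges of $\sigma\sim\pi$, in random order and with independent random directions. Let $p$ and $p_2$ be the densities of $X_1$ and $(X_1,X_2)$.

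A pair $e\in V^2$ is *admissible* if its ends lie in different links. Let $\Gamma\subset V^4$ consist of the pairs $(e,e')$ whose ends lie in four different links. The *swap* is the involution

$$((a,a'),(b,b'))\mapsto((a,b'),(b,a')).$$

It preserves $\Gamma$. For a function $\Phi$ on $V^4$, let $\hat\Phi$ be its composition with the swap. Inside expectations, functions on $V^2$ and $V^4$ are evaluated at $X_1$ and $(X_1,X_2)$.

Let $\sigma'$ be the result of the move on $X_1,X_2$, and put $\Psi(u,v)=(u-v)(\ln u-\ln v)$. For a function $f>0$ on tours, define

$$\operatorname{Ent}f=E f\ln f-Ef\ln Ef,\qquad D(f)=E\,\Psi(f(\sigma),f(\sigma')),$$

$$h(e)=E[f\mid X_1=e],\qquad F(e,e')=E[f\mid X_1=e,\ X_2=e'].$$

Our aim is the inequality $\operatorname{Ent}f\lesssim kD(f)$. Both $\Psi$ and $(\sqrt u-\sqrt v)^2$ are jointly convex and homogeneous of degree one. We use the elementary inequalities

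$$(\sqrt u-\sqrt v)^2\le\min\{\Psi(u,v),\ u\ln(u/v)-u+v\},\tag{2}$$

$$(u-2y)_+\le u\ln_+(u/2y)\le2\Psi(u,v)\quad\text{if }v\le y.\tag{3}$$

**Lemma 1.** *Let $k\ge2$. The moves connect all tours. We have $p\asymp1$ on admissible pairs, $p_2\lesssim1$ everywhere, and $p_2\asymp1$ on $\Gamma$. Also $E[f(\sigma')\mid X_1]\lesssim Ef$.*

**Proof.** Let $(a,b)$ be admissible. Walk along the tour from $a$, starting with its edge. Number the edges $1,\dots,k$ and the links between them $1,\dots,k-1$. The move on edges $1$ and $j$ reverses links $1,\dots,j-1$. It joins $a$ to the end by which the walk left link $j-1$.

If $b$ is such an exit end, one move creates $\{a,b\}$. Otherwise, if $\{a,b\}$ is absent, one move joins $a$ to the other end of the link of $b$, and the move on edges $1,2$ then creates $\{a,b\}$. Each tour containing $\{a,b\}$ arises in this way from at most $2k$ tours. Hence $P(\{a,b\}\in\sigma)\gtrsim1/k$. Fixing this edge and repeating proves connectivity.

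Conversely, each tour is obtained in at most one way by a move that deletes $\{a,b\}$. Therefore

$$(k-1)\,P(\{a,b\}\in\sigma)\,E[f(\sigma')\mid X_1=(a,b)]\le K^2Ef.$$

This gives the last claim, and with $f=1$ it gives $p\lesssim1$. The bounds on $p_2$ follow by fixing $X_1$. ●

The next lemma is a stability estimate for ELP: a nearly multiplicative perturbation that nearly preserves the marginals is small.

**Lemma 2.** *Let $g,y$ be symmetric functions on $V^2$ with $0\le g\lesssim1$ and $y\asymp1$. Put*

$$m(a)=\int(g(a,b)^2-1)\,y(a,b)\,db,\qquad Q(g)=\|g\otimes g-\widehat{g\otimes g}\|^2.$$

*Then $\|g-1\|^2\lesssim Q(g)+\int|m|$.*

**Proof.** Denote the right side by $\Delta$. Choose $\kappa\gtrsim1$ with $\kappa\le y\le1/\kappa$ and $g\le1/\kappa$. Call $a$ regular if $|m(a)|\le\kappa/2$. The irregular ends have measure $\lesssim\Delta$. We may assume this measure is at most $1/2$, since otherwise the claim is trivial.

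For regular $a$ we have $\|g(a,\cdot)\|\ge\kappa/\sqrt2$. Thus $\|g\|\ge\kappa/2$, and the set $\{g\ge\kappa/4\}$ has measure $\gtrsim1$. By averaging, this set contains a pair $(b,b')$ such that

$$\|g-s\otimes t\|^2\lesssim Q(g),\qquad s(a)=\frac{g(a,b')}{g(b,b')},\quad t(a')=g(b,a').$$

Here $s,t\lesssim1$. Take $\kappa'\asymp1$ so small that $\kappa's\le\kappa/2$ and $\kappa't\le\kappa/2$. If $a$ is regular and $s(a)<\kappa'$, then row $a$ of $g-s\otimes t$ has norm $\gtrsim1$. So $\{s<\kappa'\}$ has measure $\lesssim\Delta$, and likewise for $t$.

Replace $s,t$ by their maxima with $\kappa'$. Then $\gamma=s\otimes t\asymp1$ and $\|g-\gamma\|^2\lesssim\Delta$. Since $\ln\gamma$ is a sum of functions of one end,

$$\|\gamma-1\|^2\lesssim\int(\gamma^2-1)\,y\ln\gamma=\int(\gamma^2-g^2)\,y\ln\gamma+\int m\,(\ln s+\ln t)\lesssim\|\gamma-g\|\,\|\gamma-1\|+\Delta.$$

Hence $\|\gamma-1\|^2\lesssim\Delta$, and the claim follows. ●

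## 4. Auxiliary results on the exchange of two edges

The swap need not be a move, because it may split the tour into two cycles. Lemmas 3–5 show that $D(f)$ controls it nevertheless. In these lemmas $k\ge4$.

**Lemma 3.** *If $w\equiv1$, then $E\big[1_\Gamma(\sqrt F-\sqrt{\hat F})^2\big]\lesssim D(f)$, with an absolute constant.*

**Proof.** Let $(e,e')\in\Gamma$. Call a tour containing $e,e'$ positive if the move on these edges produces the swapped pair, and negative otherwise. Let $F^+$ be the mean of $f$ over the positive tours. The move maps them bijectively onto the positive tours of the swapped pair.

Let $B$ be the block formed by $e'$ and its two links. Reversing $B$ preserves $e$ and exchanges positive and negative tours. Write $\sigma^\flat$ for the result of reversing the block of $X_2$. The law of $(X_1,X_2)$ is uniform on $\Gamma$. Comparing $F,F^+,\widehat{F^+},\hat F$ in turn and using convexity gives

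$$E\big[1_\Gamma(\sqrt F-\sqrt{\hat F})^2\big]\lesssim D(f)+E\big(\sqrt{f(\sigma)}-\sqrt{f(\sigma^\flat)}\big)^2.$$

Reversing $B$ is a single move. For $k=4$ the last term is therefore $\lesssim D(f)$.

Let $k\ge5$. Removing $B$ and closing the cycle leaves $k-2\ge3$ gaps into which $B$ can be inserted. Write the tour as a cyclic word $BYZ$, where the target gap lies between $Y$ and $Z$. The two moves

$$BYZ\to Y^{-1}B^{-1}Z\to YB^{-1}Z$$

carry $B$ to that gap and reverse it. (A similar use of two reversals appears in [8].) Carry $B$ through two distinct random new gaps and then back. These six moves turn $\sigma$ into $\sigma^\flat$.

Before and after each of the three transfers, the tour with its distinguished block is uniform. Each of the six moves, or its inverse, acts on such a tour at an edge leaving the block and at an edge uniform among $k-3$ others. This pair of edges has density $O(1)$ with respect to a uniform pair. The Cauchy–Schwarz inequality and (2) finish the proof. ●

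For general weights, declare each edge $e\in\sigma$ *free* independently with probability $1/w(e)$. Let $\mathcal N$ be the set of non-free edges. A free edge contributes $w(e)\cdot1/w(e)=1$ to the joint weight. Hence:

> Given $\mathcal N$, the free edges form a uniform tour of the system obtained by fixing $\mathcal N$.

Deleting $X_1,X_2$ from the cycle leaves two paths. Call $X_1,X_2$ *separated* if both paths contain a free edge. On $\Gamma$ define

$$\varepsilon=P(\text{not separated}\mid X_1,X_2),\qquad\beta=E[f\,1_{\text{not separated}}\mid X_1,X_2].$$

Each path has at least one edge on $\Gamma$, so $1-\varepsilon\ge K^{-2}$.

**Lemma 4.** *On $\Gamma$ the function $(1-\varepsilon)p_2/(w\otimes w)$ is invariant under the swap. There is $\Lambda\lesssim1$ such that $\varepsilon\le\Lambda/k$ and*

$$E\big[1_\Gamma(\beta-2\Lambda F/k)_+\big]\lesssim D(f).$$

**Proof.** Consider the event that $X_1=e$ and $X_2=e'$ are free and separated, and that $\mathcal N$ is a given set. It is possible only when the four ends lie in four different links of the system obtained by fixing $\mathcal N$. Its probability is then proportional to $\prod_{n\in\mathcal N}(w(n)-1)$ times the number of tours containing $\mathcal N,e,e'$. That number depends only on $|\mathcal N|$. So this probability is invariant under the swap. Summing over $\mathcal N$ proves the first claim.

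Now fix $(e,e')\in\Gamma$, with $e=(a,a')$. Let $N$ be the event that the path starting at $a'$ has no free edge. Let $d(\sigma)\ge1$ be the number of edges on this path. Then $P(N\mid\sigma)\le\rho^{d(\sigma)}$, where $\rho=1-1/K$.

In the system with $e,e'$ fixed, number the $k-2$ edges starting along this path. Let $\sigma_j$ be the result of the move on edges $1$ and $j$. The map $\sigma\mapsto\sigma_j$ is an involution. Writing $d=d(\sigma)$, we have $d(\sigma_j)=d$ for $j\le d$ and $d(\sigma_j)=j-d$ for $j>d$. Consequently

$$\sum_j\rho^{d(\sigma_j)}\le d\rho^d+\sum_{i\ge1}\rho^i\le2K.$$

Choose $j$ uniformly from $2,\dots,k-2$ and change variables from $\sigma$ to $\sigma_j$. This gives

$$v:=E[f(\sigma_j)1_N\mid e,e']\le\frac{2K^3}{k-3}F(e,e')\le\frac{\Lambda}{2k}F(e,e'),\qquad\Lambda=16K^3.$$

Taking $f=1$ gives $P(N\mid e,e')\le\Lambda/(2k)$. For $u=E[f1_N\mid e,e']$, inequality (3) and convexity give

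$$(u-\Lambda F/k)_+\le2\Psi(u,v)\le2E[\Psi(f(\sigma),f(\sigma_j))\mid e,e'].$$

After averaging over $X_1,X_2$, the pair of edges in this move has density at most $(k-1)/(k-3)$ with respect to a uniform pair. So the mean of the right side on $\Gamma$ is $O(D(f))$. Adding the same estimates for the path starting at $a$ completes the proof. ●

**Lemma 5.** $\displaystyle\int_\Gamma(\sqrt F-\sqrt{\hat F})^2\lesssim D(f)+k^{-2}\operatorname{Ent}f.$

**Proof.** Normalize $Ef=1$, and put $A=E[f\mid X_1,X_2,\text{ separated}]$.

Condition on $X_1,X_2$ being free. This event has probability at least $K^{-2}$, and conditioning on it does not change $A$. Given $\mathcal N$, the free edges now form a uniform tour, $X_1,X_2$ are uniform among them, and separation is the event $\Gamma$ of that system. So Lemma 3 applies.

By the proof of Lemma 4, the law of $\mathcal N$ given a separated pair is the same as for the swapped pair. Convexity, Lemma 1 and the bound $1-\varepsilon\ge K^{-2}$ therefore yield

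$$\int_\Gamma(\sqrt A-\sqrt{\hat A})^2\lesssim D(f).$$

It remains to compare $A$ with $F$. We have

$$F-A=\frac{\beta-\varepsilon F}{1-\varepsilon},\qquad(\sqrt F-\sqrt A)^2\le\min\Big\{|F-A|,\ \frac{(F-A)^2}{F}\Big\}.$$

Where $\beta>4\Lambda F/k$, we have $|F-A|\lesssim\beta-2\Lambda F/k$. By Lemma 4 this region contributes $\lesssim D(f)$. Elsewhere, by convexity,

$$\frac{(F-A)^2}{F}\lesssim\frac1k\big(\sqrt\beta-\sqrt{\varepsilon F}\big)^2\le\frac2kE\big[1_{\text{not separated}}(\sqrt f-1)^2\mid X_1,X_2\big]+\frac{2\varepsilon}k(\sqrt F-1)^2.$$

For each tour, the number of edges on either path is uniform on $0,\dots,k-2$. Hence $P(\text{not separated}\mid\sigma)\le2K/(k-1)$. Also

$$E(\sqrt F-1)^2\le E(\sqrt f-1)^2\le\operatorname{Ent}f$$

by convexity and (2). So this region contributes $\lesssim k^{-2}\operatorname{Ent}f$. ●

By Sinkhorn's theorem [17], there is a unique density $p^*(a,b)=w(a,b)s(a)s(b)$ with uniform marginals. The equation $s(a)\int w(a,b)s(b)\,db=1$ shows that $s(a)/s(a')\le K$. Hence $p^*\asymp1$.

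**Lemma 6.** *For $k\ge2$, we have $\|p-p^*\|^2\lesssim1/k$ and $\|p_2-p\otimes p\|^2\lesssim1/k$.*

**Proof.** By Lemma 1 we may assume $k\ge16$. Let $\varphi_t$ be the conditional density of $X_k$ given $X_1,\dots,X_t$. This is a martingale, so $b_t=E\|\varphi_t-p^*\|^2$ satisfies

$$b_{t+1}-b_t=E\|\varphi_{t+1}-\varphi_t\|^2.$$

Let $t\le k/2$, and let $q$ be the conditional density of $(X_{t+1},X_k)$. Then $q(e,e')$ equals $\varphi_t(e)$ times the value of $\varphi_{t+1}(e')$ on the event $X_{t+1}=e$. Lemma 1 gives $\varphi_t\lesssim1$, so

$$E\|q-\varphi_t\otimes\varphi_t\|^2\lesssim b_{t+1}-b_t.\tag{4}$$

Apply Lemma 2 with $y=p^*$ and $g=\sqrt{\varphi_t/p^*}$. Here $\int|m|=2t/k$. The complement of the set $\Gamma$ of the remaining system has measure $O((t+1)/k)$ in $V^4$.

On that set $\Gamma$, both $q$ and $\varphi_t\otimes\varphi_t$ are $\asymp1$. By Lemma 4, the swap changes $q/(p^*\otimes p^*)$ there by $\lesssim1/k$. Thus

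$$Q(g)\lesssim\|q-\varphi_t\otimes\varphi_t\|^2+(t+1)/k.$$

It follows that $b_t\lesssim b_{t+1}-b_t+(t+1)/k$. Equivalently,

$$b_t\le\lambda\big(b_{t+1}+(t+1)/k\big)$$

for some $\lambda<1$ with $1/(1-\lambda)\lesssim1$. Iterate up to $T=\lfloor k/2\rfloor$, where $b_T\lesssim1$:

$$b_1\le\frac1k\sum_{t\ge1}(t+1)\lambda^t+\lambda^{T-1}b_T\lesssim\frac1k.$$

The claims follow from $b_0\le b_1$ and from (4) with $t=0$. ●

**Lemma 7.** *There are positive $C_1,C_2,k_0\lesssim1$, depending only on $K$, such that every system of size $k\ge k_0$ satisfies*

$$\operatorname{Ent}h\le C_1(\operatorname{Ent}F-2\operatorname{Ent}h)+C_2\big(D(f)+k^{-2}\operatorname{Ent}f\big).$$

**Proof.** Normalize $Ef=1$. By Lemma 1 there is $T$ with $4\le T\lesssim1$ and $E[f(\sigma')\mid X_1]\le T/2$. Inequality (3) and convexity give

$$E(h-T)_+\le E\,h\ln_+(h/T)\le2D(f).\tag{5}$$

On admissible pairs put $g=\sqrt{\min\{h,T\}}$ and $y=p$. Elsewhere put $g=y=1$. Let

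$$N=\|g-1\|^2,\qquad G=E(\sqrt F-g\otimes g)^2.$$

By (2) and (5),

$$G\le\operatorname{Ent}F-2\operatorname{Ent}h+4D(f)+E[g^2\otimes g^2]-1.$$

The function $p_2-p\otimes p$ has zero marginals, so

$$E[g^2\otimes g^2]=(Eg^2)^2+\int(p_2-p\otimes p)\,(g^2-1)\otimes(g^2-1).$$

Since $Eg^2\le1$, Lemma 6 gives, for some $C_3\lesssim1$,

$$G\le\operatorname{Ent}F-2\operatorname{Ent}h+4D(f)+C_3N/\sqrt k.\tag{6}$$

Next we apply Lemma 2. The first end of $X_1$ is uniform and independent of $\sigma$. Thus $hp$ and $p$ have the same marginals, and $\int|m|\le2D(f)$ by (5).

To bound $Q(g)$, first consider the complement of $\Gamma$. The function $g-1$ vanishes on inadmissible pairs. For admissible $e$, the pairs $e'$ with $(e,e')\notin\Gamma$ have measure $O(1/k)$. So the complement contributes $\lesssim N/k$. On $\Gamma$, compare $g\otimes g$ with $\sqrt F$ and use Lemmas 1 and 5. Lemma 2 now gives

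$$N\lesssim G+D(f)+k^{-2}\operatorname{Ent}f+N/k.$$

Substitute (6). For a sufficiently large $k_0\lesssim1$, the terms containing $N$ on the right are absorbed on the left.

Finally, $\operatorname{Ent}h=E(h\ln h-h+1)\lesssim N+D(f)$. Indeed, for $h\le T$ the integrand is $\lesssim(g-1)^2$. For $h>T$ it is at most $h\ln(h/T)+(h-T)\ln T+T\ln T$. Here (5) controls the first two terms, and $T\ln T\lesssim(g-1)^2$. ●

## 5. Main results

**Theorem 1.** *There is an absolute constant $C$ with the following property. For arbitrary symmetric costs, any $\alpha\ge0$ and $M\ge(2\theta)^C$,*

$$\operatorname{Ent}f\le(2\theta)^C\,M\,D(f)\quad\text{for all }f>0.\tag{7}$$

*For every initial route and $\delta\in(0,1/2)$, the law of the route is within total variation distance $\delta$ of $\pi$ at all times*

$$t\ge(2\theta)^C\ln(M/\delta).\tag{8}$$

*Thus $(2\theta)^CM\ln(M/\delta)$ steps suffice on average.*

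**Proof.** *Step 1: reduction to $k_0$ edges.* Enlarge the integer $k_0$ so that $k_0\ge2C_2$, and consider a system of size $k\ge k_0$. Put

$$f_t=E[f\mid X_1,\dots,X_t],\qquad J_t=Ef_{t+1}\ln f_{t+1}-Ef_t\ln f_t\ge0,\qquad R_j=\sum_{t=k-j}^{k-1}J_t.$$

Then $R_j$ is the mean entropy of $f$ given all but $j$ random edges. It is nondecreasing in $j$, and $R_k=\operatorname{Ent}f$.

Apply Lemma 7 after fixing $X_1,\dots,X_t$, and average. By exchangeability, the mean of the conditional $D(f)$ is $D(f)$. For $t<k-k_0$ we obtain

$$J_t\le C_1(J_{t+1}-J_t)+C_2\big(D(f)+(k-t)^{-2}\operatorname{Ent}f\big).$$

Sum over $t$. The first term telescopes to at most $C_1R_{k_0}$, and $\sum_{j>k_0}j^{-2}\le1/k_0$. Hence

$$\operatorname{Ent}f\lesssim R_{k_0}+kD(f).\tag{9}$$

*Step 2: uniform weights.* For $K=1$, the number $k_0$ is absolute. Every finite irreducible reversible chain has a positive modified logarithmic Sobolev constant [18]. By Lemma 1, $\operatorname{Ent}f=O(D(f))$ for uniform systems of sizes $2,\dots,k_0$. In particular $R_{k_0}=O(D(f))$ in (9). So every uniform system of size $r\ge2$ satisfies

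$$\operatorname{Ent}f=O(rD(f)).\tag{10}$$

*Step 3: general weights.* Let $k\ge2Kk_0$. Give the edges independent uniform labels $U_e\in[0,1]$. Declare $e$ free if $U_e\le1/w(e)$, and let $S$ be the set of edges with $U_e\le1/K$. All edges of $S$ are free.

The set $S$ samples each edge with the same probability $1/K$, so $P(|S|\ge k_0)\ge1/2$. Given $\sigma\setminus S$, the edges of $S$ have the conditional law $\pi$. This remains true if we also reveal which edges of $\sigma\setminus S$ are free, and that information determines $\mathcal N$. Further conditioning cannot increase mean entropy. Therefore

$$\tfrac12R_{k_0}\le E\operatorname{Ent}(f\mid\sigma\setminus S)\le E\operatorname{Ent}(f\mid\mathcal N).$$

Given $\mathcal N$, the $r$ free edges form a uniform tour. By (10),

$$E\operatorname{Ent}(f\mid\mathcal N)\lesssim E\sum_{\{e,e'\}\text{ free}}\frac{\Psi(f(\sigma),f(\sigma^{e,e'}))}{r-1},$$

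where $\sigma^{e,e'}$ is the result of the move on $e,e'$. Given $\sigma$ and a free pair, $r-1$ stochastically dominates $1+\operatorname{Bin}(k-2,1/K)$. The mean of $1/(r-1)$ is thus at most $K/(k-1)$. Hence $R_{k_0}\lesssim kD(f)$, and (9) gives (7).

*Step 4: mixing.* Let $f$ now be the density of the route at time $t>0$ with respect to $\pi$. Acceptance probabilities are at least $1/\theta$, so reversibility gives

$$\frac d{dt}\operatorname{Ent}f\le-\frac M{2\theta}D(f).$$

By (7) the entropy decays exponentially at a rate $\gtrsim1$. Initially it is at most $\ln(1/\min\pi)\le M\ln(MK)$. Pinsker's inequality gives (8), after increasing $C$. ●

The next theorem is the counterpart of the Ehrenfest estimate in [1]. Its constants do not depend on the number of districts or on the initial route.

**Theorem 2.** *For a suitable absolute $C$, let $M\ge(2\theta)^C$, let $\delta\in(0,1/2)$, and let $t$ satisfy (8). With probability at least $1-\delta$, the route $\sigma$ at time $t$ satisfies*

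$$\|x(\sigma)-x^*\|_2+\alpha\Big|\frac{\ell(\sigma)}M-\sum_{i,j}c_{ij}x^*_{ij}\Big|\le(2\theta)^C\sqrt{\frac{\ln(1/\delta)}M},$$

*where $x^*$ solves (1) and $\|\cdot\|_2$ is the Euclidean norm.*

**Proof.** By Theorem 1 it suffices to consider $\sigma\sim\pi$. The density equal to $x^*_{ij}/(L_iL_j)$ on ends in districts $i,j$ is $p^*$. Lemma 6 therefore gives

$$\sum_{i,j}|Ex_{ij}-x^*_{ij}|\lesssim M^{-1/2}.$$

A move changes $x$ by at most $4/M$ in Euclidean norm. Linearizing (7) at a constant function gives the Poincaré inequality. Summing it over the entries of $x$ gives $E\|x-Ex\|_2^2\lesssim1/M$.

If a function $\phi$ changes by $\lesssim1/M$ in each move, then (7) gives

$$\operatorname{Ent}e^{s\phi}\lesssim s^2M^{-1}Ee^{s\phi}.$$

Dividing by $s^2Ee^{s\phi}$ and integrating in $s$ (Herbst's argument) yields $\ln Ee^{s(\phi-E\phi)}\lesssim s^2/M$.

Apply Chernoff's bound to $\phi=\|x-Ex\|_2$ and to $\phi=\pm\sum x_{ij}\ln w_{ij}$. Since $x$ and $x^*$ have equal marginals, the second term in the theorem is $|\sum(x_{ij}-x^*_{ij})\ln w_{ij}|$. Its bias is $\lesssim M^{-1/2}$ by the first display, and the result follows. ●

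## 6. Discussion of the main results

Both factors in (8) are needed, up to the exponent of $\theta$.

*The factor $\ln M$.* Let $M\ge(2\theta)^C$ with $C$ large, and let $Y$ count the initial edges not examined by time $t=\frac14\ln M$. Then $EY=\sqrt M$ and $EY(Y-1)\le Me^{2t/(M-1)}$, so $Y/\sqrt M\to1$ in probability. By Lemma 1, a stationary route shares on average $\lesssim1$ edges with the initial one, which is at most $M^{1/4}$. So the distance from $\pi$ at time $t$ tends to one. At fixed $\theta$, the mixing time is therefore $\Theta(M\ln M)$ steps.

*The power of $\theta$.* In the two-district example, start with two edges between the districts. A move that increases their number adds two and is accepted with probability $1/\theta$. Their mean number at time $t$ is thus at most $2+2Mt/\theta$. For large $M$, Theorem 2 puts the equilibrium number near $M/(1+\sqrt\theta)$. So time $\Omega(\sqrt\theta)$ is necessary. This is the power of $\theta$ in the bound for the balancing method quoted in [1].

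The condition on $M$ cannot be dropped either. Our example uses a two-state gadget like those of Papadimitriou and Steiglitz [19].

**Theorem 3.** *There are an absolute constant $C'$ and arbitrarily large instances with costs in $\{0,1\}$ such that the following holds for $\alpha\ge C'\ln M$. From some initial route, the distance from $\pi$ is at least $1/3$ at all times $t\le e^M$.*

**Proof.** For large $n$, choose two cyclic orders on $\{1,\dots,n\}$ with the following property, where $\eta>0$ is absolute. Every set $I$ with $n/3\le|I|\le2n/3$ has at least $\eta n$ boundary pairs in total. A boundary pair is consecutive in one of the orders and has exactly one element in $I$.

Such orders exist. For small $\eta$, at most $2^{n/10}$ sets have fewer than $\eta n$ boundary pairs in a given order. For a random second order, a given $I$ of the stated size is such a set with probability at most $2^{n/10}/\binom n{|I|}\le2^{-0.8n}$. A union bound applies.

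Take $n$ gadgets, so that $M=9n$. Each consists of three paths $u_iv_iz_i$, $i=1,2,3$, and the edges $u_1u_2$, $u_2u_3$, $z_1z_2$, $z_2z_3$. Join $u_3$ of each gadget to $z_1$ of the next gadget in the first order. Join $z_3$ to $u_1$ of the next gadget in the second order. These edges cost $0$, and all others cost $1$.

Call a gadget intact if no route edge of cost $1$ touches it. An intact gadget uses all three paths $u_iv_iz_i$. Its vertices $u_2,z_2$ must connect to opposite sides, since otherwise a 6-cycle forms. So it uses either both external edges of the first order (state 1) or both of the second order (state 2). There are routes $\sigma_1,\sigma_2$ of cost zero with all gadgets in state 1 and state 2 respectively.

Let $I$ be the set of intact gadgets in state 1. Intact neighbours in either order have the same state. So every boundary pair of $I$ contains a gadget that is not intact. Each such gadget lies in at most four boundary pairs, and an edge of cost $1$ touches at most two gadgets. Hence $\ell\ge\eta n/8$ on the set

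$$\mathcal B=\{\sigma:\ n/3\le|I|\le2n/3\}.$$

For $C'=144/\eta$ this gives $\pi(\mathcal B)/\pi(\sigma_i)\le M^Me^{-\alpha\eta n/8}\le M^{-M}$. By stationarity, the chain started at $\sigma_i$ is in $\mathcal B$ after any given number of steps with probability at most $M^{-M}$. It visits $\mathcal B$ by time $e^M$ with probability at most $Me^MM^{-M}\to0$.

A move changes $|I|$ by at most four, so the chain cannot jump over $\mathcal B$. With probability tending to one, $|I|$ stays above $2n/3$ from $\sigma_1$ and below $n/3$ from $\sigma_2$. One of these two regions has stationary probability at most $1/2$, which proves the claim. ●

Adding $1$ to the cost of every edge makes this instance metric without changing the chain.

For costs in $[0,1]$, Theorems 1 and 3 locate the worst-case onset of slow mixing at $\alpha=\Theta(\ln M)$. The number of steps is $M^{1+o(1)}$ for $\alpha=o(\ln M)$. It is polynomial for $\alpha\le c\ln M$ with an absolute $c>0$, and it can be exponential for $\alpha\ge C'\ln M$.

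## 7. Concluding remarks

In the range of Theorem 2, the balancing method applied to (1) predicts both the correspondence matrix and the cost of the route produced by the Metropolis chain. The theorems concern equilibration. A route that is typical at these temperatures need not be close to optimal.

We did not optimize the exponent $C$. The example in Section 6 shows that the exponent of $\theta$ in (8) is at least $1/2$, and the best value remains open. It would also be interesting to know whether, for points spread evenly over a square, the dependence on $\alpha$ is polynomial. The marking used here does not give this, because it relies on a lower bound for the weight of every edge.

## References

1. *Gasnikov A.V., Gasnikova E.V., Nesterov Yu.E., Chernov A.V.* On efficient numerical methods for entropy-linear programming problems (in Russian). arXiv:1410.7719.
2. *Franklin J., Lorenz J.* On the scaling of multidimensional matrices // Linear Algebra Appl. 1989. V. 114. P. 717–735.
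3. *Gasnikov A.V., Gasnikova E.V., Mendel M.A., Chepurchenko K.V.* Evolutionary derivations of the entropy model for the correspondence matrix (in Russian). arXiv:1508.01077.
4. *Kirkpatrick S., Gelatt C.D., Vecchi M.P.* Optimization by simulated annealing // Science. 1983. V. 220. P. 671–680.
5. *Černý V.* Thermodynamical approach to the traveling salesman problem // J. Optim. Theory Appl. 1985. V. 45. P. 41–51.
6. *Hajek B.* Cooling schedules for optimal annealing // Math. Oper. Res. 1988. V. 13. P. 311–329.
7. *Holley R., Stroock D.* Simulated annealing via Sobolev inequalities // Comm. Math. Phys. 1988. V. 115. P. 553–569.
8. *Durrett R.* Shuffling chromosomes // J. Theoret. Probab. 2003. V. 16. P. 725–750.
9. *Dyer M., Frieze A., Jerrum M.* Approximately counting Hamilton paths and cycles in dense graphs // SIAM J. Comput. 1998. V. 27. P. 1262–1272.
10. *Kleer P., Patel V., Stroh F.* Switch-based Markov chains for sampling Hamiltonian cycles in dense graphs // Electron. J. Combin. 2020. V. 27. No. 4.
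11. *Kang R.J., Legrand-Duchesne C.* Dirac's theorem and the switch geometry of perfect matchings. arXiv:2604.17911.
12. *Lu S.L., Yau H.-T.* Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics // Comm. Math. Phys. 1993. V. 156. P. 399–433.
13. *Gao F., Quastel J.* Exponential decay of entropy in the random transposition and Bernoulli–Laplace models // Ann. Appl. Probab. 2003. V. 13. P. 1591–1600.
14. *Raghavendra P., Tan N.* Approximating CSPs with global cardinality constraints using SDP hierarchies // Proc. SODA. 2012.
15. *Edwards R.G., Sokal A.D.* Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm // Phys. Rev. D. 1988. V. 38. P. 2009–2012.
16. *Chen X., Feng W., Yin Y., Zhang X.* Rapid mixing of Glauber dynamics via spectral independence for all degrees // Proc. FOCS. 2021.
17. *Sinkhorn R.* A relationship between arbitrary positive matrices and doubly stochastic matrices // Ann. Math. Statist. 1964. V. 35. P. 876–879.
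18. *Bobkov S.G., Tetali P.* Modified logarithmic Sobolev inequalities in discrete settings // J. Theoret. Probab. 2006. V. 19. P. 289–336.
19. *Papadimitriou C.H., Steiglitz K.* Some examples of difficult traveling salesman problems // Oper. Res. 1978. V. 26. P. 434–443.
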